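# The Worst-Case Truncation Error of Orthogonal Tensor Trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much of an orthogonal tensor train can be kept when its hidden dimension is lowered. Suppose that the orthogonally decomposable tensors at its $L$ vertices have rank at most $n$. We show that limits of orthogonal trains of hidden dimension $d$ always capture at least a fraction $p$ of its squared norm, where $p$ is the proportion of tuples in $\{1,\dots,n\}^L$ in which every two consecutive entries sum to at most $d+1$. When the train has length two, this is optimal for all $n$ and $d$. When it has any fixed larger length, we construct trains for which it is optimal up to an additive $O(n^{-1/16}\log^L n)$. For $d=n$ the worst-case fraction therefore tends to $E_L/L!$, where $E_L$ is the Euler zigzag number. It equals $(2/\pi+o(1))^L$ when $n$ and $L$ both tend to infinity. The bounds for a fixed diagram extend to trees in which every vertex has order at least three and carries a dangling edge.

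*Keywords:* Tensor trains, Orthogonally decomposable tensors, Best approximation, Matrix scaling, Alternating permutations

## 1 Introduction

The singular value decomposition tells us exactly what is lost when a matrix is compressed [2]. For tensor trains and trees, the singular values of the flattenings give similar information [3, 4]. In search of a tensor analogue of the singular value decomposition, Halaseh, Muller, and Robeva [1] introduced trains whose vertex tensors, or *carriages*, are orthogonally decomposable. They reduced the case of length two to writing an $m\times n$ matrix as $\boldsymbol\Lambda\overline{\mathbf Q}\mathbf M$, where $\boldsymbol\Lambda,\mathbf M$ are diagonal and $\overline{\mathbf Q}$ is a block of a $d\times d$ orthogonal matrix. This is a Diagonal-Orthogonal-Diagonal Decomposition (DODD) with *hidden dimension* $d$. Their experiments on random matrices gave exact decompositions for large $d$ and poor ones for small $d$. They asked which $d$ is needed and whether approximate decompositions can be found [1, Conjecture 1, Problems 6 and 9].

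For exact decomposition of all matrices, classical tools give the answer. Orthogonal dilation [7] shows that $d=m+n-1$ suffices, and the Perron–Frobenius theorem shows that positive matrices need this value. We study smaller $d$ and determine the best worst-case guarantee that any method can offer.

Let $\Phi_L(n,d)$ be the largest fraction of the squared norm that limits of orthogonal trains of hidden dimension $d$ can capture from every orthogonal train of length $L$ with carriage ranks at most $n$. The approximating train may use any ranks, vectors, and coefficients. Put
$$p_L(n,d)=n^{-L}\,\#\{\mathbf i\in[n]^L:\ i_t+i_{t+1}\le d+1\text{ for all }t<L\}.$$
We prove the following.

1. For all $L\ge2$, $n$, and $d$, we have $\Phi_L(n,d)\ge p_L(n,d)$ (Theorem 1).
2. Equality holds for $L=2$ (Theorem 2). More generally, we obtain an exact formula for every tree with at least two dangling edges at each vertex.
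3. For fixed $L\ge3$, we have $\Phi_L(n,d)=p_L(n,d)+O(n^{-1/16}\log^Ln)$, uniformly in $d$ (Theorem 3).
4. For $d=\lceil\gamma n\rceil$ with fixed $0<\gamma<2$, the quantity $\Phi_L(n,d)^{1/L}$ tends to an explicit $\rho(\gamma)<1$ as $n$ and $L$ both grow, and $\rho(1)=2/\pi$ (Theorem 4).

Thus for $d=n\to\infty$ and $L=2,3,4,5$, the optimal fractions are $\frac12,\frac13,\frac5{24},\frac2{15}$. An ordinary train of bond dimension $n$ represents all of these tensors exactly, so the loss is due entirely to orthogonality.

The closest earlier works are [1] and the paper of Semnani and Robeva [5], which finds equations vanishing on symmetric orthogonal trains of length two. Invertible matrices with a square DODD also belong to the class of G-matrices of Fiedler and Hall [6]. We know of no earlier sharp error bound for this format. The usual lower bounds by discarded singular values, as in [4], are zero throughout the range $d\ge n$.

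Several of our tools are borrowed. Lemma 1 is an instance of the known degeneration of the orthogonal group under diagonal conjugation [8]. The random ordering in Section 3 is the one used in the folklore approximation of the maximum acyclic subgraph. Lemma 3 follows the net-and-concentration approach to quantum data hiding [9], and Lemma 4 uses the standard dyadic argument for triangular truncation (cf. [10]).

Section 2 fixes notation, and Section 3 constructs the approximation. Sections 4 and 5 prove the matching lower bounds on the error. Section 6 treats long trains, and Section 7 lists open problems.

## 2 Background

We write $[n]=\{1,\dots,n\}$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_{\rm op}$. The non-increasing rearrangement of a sequence $x$ is $x^\downarrow$. All tensors are real.

### 2.1 Orthogonal Tensor Networks

A **diagram** is a connected simple graph $\Gamma=(V,E)$ with $|V|\ge2$ in which each vertex $v$ also carries $f_v\ge1$ dangling edges, and $\deg v+f_v\ge3$. The dangling edges are the modes of the tensor. The **train** of length $L$ is the path on $L$ vertices with $f_v=2$ at its ends and $f_v=1$ elsewhere.

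A **whitened network** on $\Gamma$ with **ranks** $r_v$ is a tensor
$$\mathcal T=\sum_{\mathbf i\in\prod_v[r_v]}\Big(\prod_{v\in V}\lambda^v_{i_v}\prod_{uv\in E}\mathbf X^{uv}_{i_ui_v}\Big)\bigotimes_{v\in V}\mathcal B^v_{i_v},\qquad \mathcal B^v_i=\mathbf x^{v,1}_i\otimes\cdots\otimes\mathbf x^{v,f_v}_i.\tag{1}$$
Here each set $\{\mathbf x_i^{v,h}\}_{i\in[r_v]}$ is orthonormal, while the coefficients and the edge matrices $\mathbf X^{uv}=(\mathbf X^{vu})^\top$ are arbitrary. The name refers to the whitening step of [1], which produces tensors of this form. The terms of (1) are mutually orthogonal.

The network is **orthogonal with hidden dimension $d$** if each $\mathbf X^{uv}$ is the matrix of inner products between two orthonormal sets in $\mathbb R^d$, or equivalently a submatrix of a $d\times d$ orthogonal matrix. These are exactly the tensors obtained by contracting orthogonally decomposable carriages along edges of dimension $d$. We denote the set of them by $\mathcal O_d$, with the diagram and mode dimensions understood.

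### 2.2 The Hidden Dimension

If $\mathbf X$ is $m\times n$ and $\|\mathbf X\|_{\rm op}=1$, then $\begin{pmatrix}\mathbf I&\mathbf X\\ \mathbf X^\top&\mathbf I\end{pmatrix}$ is positive semidefinite and singular. It is therefore the Gram matrix of two orthonormal sets in $\mathbb R^{m+n-1}$. Rescaling the edge matrices, we see that every whitened network is orthogonal with hidden dimension $\max_{uv\in E}(r_u+r_v-1)$. When the hidden dimension is unrestricted, we may thus use the two notions interchangeably.

### 2.3 Fidelity

For $\mathcal T\ne0$, the fraction of the squared norm captured by $\mathcal O_d$ is the **fidelity**
$$F_d(\mathcal T)=1-\inf_{\mathcal S\in\mathcal O_d}\frac{\|\mathcal T-\mathcal S\|^2}{\|\mathcal T\|^2}=\sup_{0\ne\mathcal S\in\mathcal O_d}\frac{\langle\mathcal T,\mathcal S\rangle^2}{\|\mathcal T\|^2\|\mathcal S\|^2}.$$
For $\mathbf n=(n_v)_{v\in V}$, let $\Phi_\Gamma(\mathbf n,d)$ be the infimum of $F_d(\mathcal T)$ over all nonzero networks (1) with $r_v\le n_v$, in modes of any dimension. Define the **staircase** and its density by
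$$\Omega=\Big\{\mathbf i\in\prod_v[n_v]:\ i_u+i_v\le d+1\text{ for all }uv\in E\Big\},\qquad p_\Gamma(\mathbf n,d)=\frac{|\Omega|}{\prod_vn_v}.$$
We write $n$ for $\mathbf n$ when all $n_v=n$, and we use the subscript $L$ for the train of length $L$.

## 3 Staircase Truncation of Orthogonal Tensor Networks

In this section the diagram is arbitrary.

**Problem 1.** *Given a network $\mathcal T$ as in (1) with $r_v\le n_v$, approximate it by elements of $\mathcal O_d$.*

We solve this problem by deleting terms of (1) until every edge matrix has the following shape.

**Lemma 1.** *If $\mathbf X\in\mathbb R^{d\times d}$ satisfies $\mathbf X_{ij}=0$ whenever $i+j>d+1$, then $\mathbf X$ is a limit of matrices $\boldsymbol\Lambda\mathbf Q\mathbf M$ with $\boldsymbol\Lambda,\mathbf M$ diagonal and $\mathbf Q$ orthogonal.*

*Proof.* After reversing its columns, $\mathbf X$ is upper triangular. By density and row scaling, we may assume that its diagonal entries are $1$. Then $\mathbf X=\exp\mathbf B$ for a strictly upper triangular $\mathbf B$. For $t>0$ put
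$$\mathbf D=\operatorname{diag}(t,t^2,\dots,t^d),\qquad \mathbf A=\mathbf D^{-1}\mathbf B\mathbf D,\qquad\mathbf Q=\exp(\mathbf A-\mathbf A^\top).$$
The matrix $\mathbf Q$ is orthogonal, and $\mathbf D\mathbf Q\mathbf D^{-1}=\exp(\mathbf B-\mathbf D^2\mathbf B^\top\mathbf D^{-2})$. The nonzero entries of $\mathbf D^2\mathbf B^\top\mathbf D^{-2}$ are $t^{2(i-j)}\mathbf B_{ji}$ with $i>j$, and they tend to $0$ as $t\to0$. ∎

Given injections $\pi_v:[r_v]\to[n_v]$, let $\mathcal T^\pi$ be the sum of those terms of (1) for which $(\pi_v(i_v))_v\in\Omega$. We claim that $\mathcal T^\pi$ lies in the closure of $\mathcal O_d$.

Indices with $\pi_v(i)>d$ occur in no retained term, so we discard them. For each edge, place $\mathbf X^{uv}_{ij}$ in position $(\pi_u(i),\pi_v(j))$ of a $d\times d$ matrix when $\pi_u(i)+\pi_v(j)\le d+1$, and put zeros elsewhere. Approximate this matrix by Lemma 1, restrict to the rows and columns in use, and absorb the diagonal factors into the coefficients at $u$ and $v$. The resulting networks belong to $\mathcal O_d$ and converge to $\mathcal T^\pi$.

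Since the terms of (1) are orthogonal, we obtain
$$F_d(\mathcal T)\ge\|\mathcal T^\pi\|^2/\|\mathcal T\|^2.\tag{2}$$
Now let the $\pi_v$ be independent, uniformly random cyclic shifts of $[n_v]$. Each term is retained with probability $p_\Gamma(\mathbf n,d)$, so this is the expectation of the right side of (2). This proves our first result.

**Theorem 1.** *For every diagram $\Gamma$ and all $\mathbf n$ and $d$, we have $\Phi_\Gamma(\mathbf n,d)\ge p_\Gamma(\mathbf n,d)$.*

### 3.1 Remarks

On a tree, suitable shifts can be found from (1) with polynomially many arithmetic operations. Fix them one at a time, each time maximizing the conditional expectation of $\|\mathcal T^\pi\|^2$. This expectation can be summed from the leaves inward, using the pair $(i_v,\pi_v(i_v))$ as the state at $v$.

The diagonal factors in Lemma 1 degenerate as $t\to0$. The lower bounds below place no restriction on the coefficients, so they apply to such limits as well.

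## 4 An Exact Lower Bound for Tensor Trains of Length 2

In this section $\Gamma$ is a tree with $f_v\ge2$ at every vertex. The train of length $2$ is the simplest example.

**Problem 2.** *Let $\sigma^v_1\ge\dots\ge\sigma^v_{n_v}\ge0$ for each $v$, and let*
$$\mathcal T=\bigotimes_{v\in V}\mathcal A_v,\qquad\mathcal A_v=\sum_{i=1}^{n_v}\sigma^v_i\,\mathbf e_i^{\otimes f_v}.\tag{3}$$
*Find the distance from $\mathcal T$ to $\mathcal O_d$.*

The tensor (3) is a whitened network whose edge matrices are all-ones matrices. Its modes may have any dimensions at least $n_v$.

### 4.1 An Inequality for Orthogonal Matrices

The following lemma explains why the staircase cannot be avoided. Its case $k=1$ is the Cauchy–Schwarz inequality, and each further orthogonal row removes one term from the bound.

**Lemma 2.** *Let $\mathbf Q\in\mathbb R^{d\times d}$ be orthogonal, let $\boldsymbol\mu,\mathbf w\in\mathbb R^d$, and put*
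$$c_i=\frac{\big(\sum_j\mathbf Q_{ij}\mu_jw_j\big)^2}{\sum_j\mathbf Q_{ij}^2\mu_j^2},$$
*with $0/0=0$. Then for every $k\in[d]$,*
$$c_k^\downarrow\le\sum_{j=1}^{d+1-k}(w^2)^\downarrow_j.$$

*Proof.* Assume $c_k^\downarrow>0$, and let $I$ index the $k$ largest $c_i$. Consider the $k\times d$ submatrix of $\mathbf Q$ with rows in $I$. Write its $j$th column as $\sqrt{p_j}\,\mathbf y_j$, where $\mathbf y_j$ is a unit vector and $0\le p_j\le1$. Since its rows are orthonormal,
$$\sum_jp_j\mathbf y_j\mathbf y_j^\top=\mathbf I_k,\qquad\sum_jp_j=k.$$
Put $\mathbf z=\sum_j\mu_jw_j\sqrt{p_j}\,\mathbf y_j$. The squared entries of $\mathbf z$ are the numerators of the $c_i$ with $i\in I$, so
$$\|\mathbf z\|^2\ge c_k^\downarrow\sum_jp_j\mu_j^2>0.$$
Let $\mathbf x=\mathbf z/\|\mathbf z\|$ and $\theta_j=\langle\mathbf x,\mathbf y_j\rangle^2\in[0,1]$. By Cauchy–Schwarz,
$$\|\mathbf z\|^2=\langle\mathbf x,\mathbf z\rangle^2\le\Big(\sum_jp_j\mu_j^2\Big)\Big(\sum_jw_j^2\theta_j\Big).$$
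Hence $c_k^\downarrow\le\sum_jw_j^2\theta_j$. Finally,
$$\sum_j(1-\theta_j)\ge\sum_jp_j(1-\theta_j)=k-1.$$
The weights $\theta_j\in[0,1]$ thus sum to at most $d+1-k$, and the bound follows. ∎

### 4.2 Induction over the Tree

Let $\mathcal S\in\mathcal O_d$ be written as in (1). Extend its edge matrices to $d\times d$ orthogonal matrices $\mathbf Q^{uv}$. Set $\lambda_i^v=0$ and $\mathcal B_i^v=0$ for $r_v<i\le d$, and set $\sigma^v_i=0$ for $i>n_v$.

Choose a root $o$, and write $u\prec v$ when $u$ is a child of $v$. For $i\in[d]$, define recursively
$$\mathcal S_{v,i}=\lambda_i^v\mathcal B_i^v\otimes\bigotimes_{u\prec v}\Big(\sum_j\mathbf Q^{vu}_{ij}\mathcal S_{u,j}\Big),\qquad \nu_v(i)=(\sigma_i^v)^2\prod_{u\prec v}\ \sum_{j=1}^{d+1-i}\nu_u(j).$$
For fixed $v$ the tensors $\mathcal S_{v,i}$ are mutually orthogonal. At the root,
$$\mathcal S=\sum_i\mathcal S_{o,i},\qquad\sum_i\nu_o(i)=\sum_{\mathbf i\in\Omega}\prod_v(\sigma^v_{i_v})^2.$$

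Let $\mathcal T_v$ be the product of the factors of (3) over the subtree rooted at $v$, and put $w_v(i)=\langle\mathcal T_v,\mathcal S_{v,i}\rangle/\|\mathcal S_{v,i}\|$, with $0/0=0$. We prove by induction from the leaves that
$$\sum_{i\in I}w_v(i)^2\le\sum_{i=1}^{|I|}\nu_v(i)\qquad\text{for all }I\subseteq[d].\tag{4}$$

Let $\alpha(i)=\langle\mathcal A_v,\mathcal B_i^v\rangle^2$. Because $f_v\ge2$, Cauchy–Schwarz gives
$$\alpha(i)\le\sum_t(\sigma_t^v)^2\langle\mathbf e_t,\mathbf x_i^{v,1}\rangle^2\qquad(i\le r_v).$$
When we sum this over $k$ indices $i$, the weights on the $(\sigma^v_t)^2$ lie in $[0,1]$ and total at most $k$. Hence
$$\sum_{i\le k}\alpha^\downarrow(i)\le\sum_{i\le k}(\sigma^v_i)^2\qquad\text{for all }k\in[d].\tag{5}$$

For a child $u$ of $v$, let $c_u(i)$ be the ratios of Lemma 2 for $\mathbf Q^{vu}$, with $\mu_j=\|\mathcal S_{u,j}\|$ and $w_j=w_u(j)$. The definition of $\mathcal S_{v,i}$ gives
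$$w_v(i)^2\le\alpha(i)\prod_{u\prec v}c_u(i).$$
Lemma 2 and the induction hypothesis give $c_u^\downarrow(i)\le\sum_{j\le d+1-i}\nu_u(j)$. Therefore, for $|I|=k$,
$$\sum_{i\in I}w_v(i)^2\le\sum_{i\le k}\alpha^\downarrow(i)\prod_{u\prec v}c_u^\downarrow(i)\le\sum_{i\le k}\alpha^\downarrow(i)\prod_{u\prec v}\ \sum_{j\le d+1-i}\nu_u(j)\le\sum_{i\le k}\nu_v(i).$$
The first step is the rearrangement inequality for nonnegative sequences, which reduces to the case of indicator sequences by decomposing into upper level sets. The last step follows from (5) by summation by parts, since the product is nonnegative and non-increasing in $i$. This proves (4), including at the leaves, where the products are empty.

At the root, Cauchy–Schwarz and (4) give
$$\langle\mathcal T,\mathcal S\rangle^2\le\|\mathcal S\|^2\sum_iw_o(i)^2\le\|\mathcal S\|^2\sum_{\mathbf i\in\Omega}\prod_v(\sigma^v_{i_v})^2.$$
This matches (2) when each $\pi_v$ is the identity. Taking all $\sigma_i^v=1$, it also matches Theorem 1. We summarize as follows.

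**Theorem 2.** *Let $\Gamma$ be a tree with at least two dangling edges at every vertex. For the tensor (3),*
$$\inf_{\mathcal S\in\mathcal O_d}\|\mathcal T-\mathcal S\|^2=\sum_{\mathbf i\notin\Omega}\prod_v(\sigma^v_{i_v})^2.$$
*Consequently, $\Phi_\Gamma(\mathbf n,d)=p_\Gamma(\mathbf n,d)$ for all $\mathbf n$ and $d$.*

### 4.3 Applications

Identify a matrix $\mathbf X$ with the length-2 train $\sum_{i,j}\mathbf X_{ij}\,\mathbf e_i^{\otimes2}\otimes\mathbf e_j^{\otimes2}$. The construction of Section 3 preserves the vectors on the dangling edges, so both bounds apply to the DODD.

**Corollary 1.** *Let $\max\{m,n\}\le d\le m+n-1$. Every $\mathbf X\in\mathbb R^{m\times n}$ satisfies*
$$\inf\|\mathbf X-\boldsymbol\Lambda\overline{\mathbf Q}\mathbf M\|^2\le\binom{m+n-d}{2}\frac{\|\mathbf X\|^2}{mn},$$
*where the infimum is over all DODDs with hidden dimension $d$. Equality holds for the all-ones matrix.*

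*Proof.* Exactly $\binom{m+n-d}2$ pairs in $[m]\times[n]$ have $i+j>d+1$. ∎

For the size $6\times5$ tested in [1, Table 3], the optimal guarantees are as follows.

| Hidden dimension $d$ | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| Worst-case squared relative error | $1/3$ | $1/5$ | $1/10$ | $1/30$ | $0$ |

### 4.4 Remarks

The distance formula in Theorem 2 can fail when the diagram has a cycle.

**Example 1.** Let $\Gamma$ be a triangle with all $f_v=2$, let $d=n\ge4$, and let $\mathcal T=\mathbf I_n\otimes\mathbf I_n\otimes\mathbf I_n$. Let $\mathbf Z$ be the cyclic shift matrix, with $\mathbf Z_{x,x+1}=1$. For $0<t<1$, the matrix
$$\mathbf Q=(\mathbf Z-t\mathbf I)(\mathbf I-t\mathbf Z)^{-1}=\sum_{s=0}^{n-1}g_s\mathbf Z^s$$
is orthogonal. As $t\to0$, we have $g_0\sim-t$ and $g_s\sim t^{s-1}$ for $s\ge1$.

Put $\mathbf Q,\mathbf Q,\mathbf Q\mathbf Z$ on the three edges. The term with indices $(x,y,z)$ has coefficient $g_{s_1}g_{s_2}g_{s_3}$, where $s_1,s_2,s_3$ are the residues of $y-x$, $z-y$, and $x-z-1$ modulo $n$. These residues sum to $n-1$ or $2n-1$. The coefficient therefore has order $\sum_i|s_i-1|\ge n-4$ in $t$, with equality exactly when the $s_i$ are positive and sum to $n-1$.

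After division by $t^{n-4}$, the network converges to a sum of $n\binom{n-2}2$ of the $n^3$ terms of $\mathcal T$. Thus $F_n(\mathcal T)\ge\frac12-o(1)$, whereas $p_\Gamma(n,n)\to\frac14$. □

## 5 Lower Bounds for Tensor Trains of Length $L\ge3$

An interior carriage of a train has only one dangling edge. The corresponding factor of (3) would be a single vector, which a rank-1 carriage reproduces exactly, so we need a different example. Throughout this section $\Gamma$ is any fixed diagram that is a tree, $n$ is large, and implied constants depend only on $\Gamma$.

**Problem 3.** *Find an orthogonal network $\mathcal T$ with ranks at most $n$ such that $F_d(\mathcal T)\le p_\Gamma(n,d)+o(1)$ for all $d$.*

We may assume $d<2n$, since otherwise $p_\Gamma(n,d)=1$. For use in Section 6, we allow a slightly larger class of approximations. Mark one dangling edge at each vertex.

**Definition 1.** *A tensor $\mathcal S$ is **$d$-split** if there are orthonormal sets $\{\mathbf x^v_i\}_{i\in[r_v]}$ in the marked modes, with $r_v\le d$, such that for each edge $e=uv$,*
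$$\mathcal S=\sum_{i,j=1}^d\mathbf Q^e_{ij}\,\mathcal L^e_i\otimes\mathcal R^e_j\tag{6}$$
*with $\mathbf Q^e$ orthogonal. Here $\mathcal L_i^e$ is a tensor in the modes on the $u$-side of $e$. It has $\mathbf x_i^u$ as a tensor factor in the marked mode of $u$ if $i\le r_u$, and it is zero otherwise. The same holds for $\mathcal R_j^e$ on the $v$-side.*

Every element of $\mathcal O_d$ is $d$-split, as we see by summing (1) separately on the two sides of an edge. The solution has four steps.

1. Construct a network $\mathcal T$ whose flattenings across the edges have small rank.
2. Arrange that its mass is spread evenly with respect to all orthonormal sets in the marked modes.
3. Show that only a staircase-shaped part of a $d$-split tensor can correlate with $\mathcal T$.
4. Bound the mass of $\mathcal T$ on that part.

We use the parameters
$$\varepsilon=n^{-1/16},\qquad q=\lceil n^{13/16}\rceil,\qquad\kappa=\lfloor n/q\rfloor,\qquad N=q\kappa,\qquad s=\lceil\varepsilon n\rceil.$$

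**Step 1: Constructing the network**

Identify $[N]$ with $\mathbb Z_q\times\{0,\dots,\kappa-1\}$. For each vertex $v$ and incident edge $e\in E$, define a map $\varphi_{v,e}:[N]\to\mathbb Z_q$. On one chosen edge at $v$ put $\varphi_{v,e}(a,b)=a+b$, and on the others put $\varphi_{v,e}(a,b)=a$. Each map is $\kappa$-to-one. If $\deg v\ge2$, the maps at $v$ jointly determine $(a,b)$, because $\kappa\le q$.

Given matrices $\mathbf H^{uv}=(\mathbf H^{vu})^\top\in SO(q)$, define
$$\mathcal T=q^{-1/2}\kappa^{-|V|/2}\sum_{\mathbf i\in[N]^V}\ \prod_{e=uv\in E}\mathbf H^{uv}_{\varphi_{u,e}(i_u),\,\varphi_{v,e}(i_v)}\ \bigotimes_v\mathbf e_{i_v}^{\otimes f_v}.\tag{7}$$
This is a whitened network with ranks $N\le n$.

For $e=vu$ and $a\in\mathbb Z_q$, define recursively
$$\mathcal C_a^{v,e}=\kappa^{-1/2}\sum_{i:\,\varphi_{v,e}(i)=a}\mathbf e_i^{\otimes f_v}\otimes\bigotimes_{e'\ni v,\ e'\ne e}\mathcal D^{v,e'}_{\varphi_{v,e'}(i)},\qquad\mathcal D_a^{v,e}=\sum_b\mathbf H^{vu}_{ab}\,\mathcal C_b^{u,e}.$$
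By induction on the size of the branch, both families are orthonormal as $a$ varies. For any edge $e=uv$, we have
$$\mathcal T=q^{-1/2}\sum_{a,b}\mathbf H^{uv}_{ab}\,\mathcal C_a^{u,e}\otimes\mathcal C_b^{v,e},\tag{8}$$
and for any vertex $v$, we have
$$\mathcal T=N^{-1/2}\sum_i\mathbf e_i^{\otimes f_v}\otimes\bigotimes_{e\ni v}\mathcal D^{v,e}_{\varphi_{v,e}(i)}.\tag{9}$$
By (8), $\|\mathcal T\|=1$, and the flattening of $\mathcal T$ across each edge has rank $q$ and nuclear norm $\sqrt q$.

**Step 2: Spreading the mass**

**Lemma 3.** *For all large $n$, the matrices $\mathbf H^{uv}$ can be chosen so that*
$$\Big|\Big\langle\mathcal T,\Big(\bigotimes_v\mathbf O_v\Big)\mathcal T\Big\rangle-\prod_v\frac{\operatorname{tr}\mathbf O_v}{N}\Big|=O(\varepsilon\log n)$$
*for all $\mathbf O_v\in\mathbb C^{N\times N}$ with $\|\mathbf O_v\|_{\rm op}\le1$. Here $\mathbf O_v$ acts on the marked mode of $v$, and the identity acts on unmarked modes.*

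*Proof.* Denote the inner product by $Z$. Choose the $\mathbf H^{uv}$ independently from Haar measure on $SO(q)$, and first fix the $\mathbf O_v$.

*The mean.* For $q\ge3$ we have $\mathbb E\,\mathbf H_{ab}\mathbf H_{a'b'}=\delta_{aa'}\delta_{bb'}/q$. Expand $Z$ by (7). A pair $\mathbf i,\mathbf i'$ contributes to $\mathbb EZ$ only if $\varphi_{v,e}(i_v)=\varphi_{v,e}(i'_v)$ for all incident $v$ and $e$. This forces $i_v=i'_v$ when $\deg v\ge2$. At a leaf we have $f_v\ge2$, and an unmarked mode forces the same equality. Each squared coefficient in (7) has mean $N^{-|V|}$, so
$$\mathbb EZ=\prod_v\frac{\operatorname{tr}\mathbf O_v}N.$$

*Concentration.* Let $\mathbf H$ be the matrix on one edge. By (8),
$$Z=q^{-1}\operatorname{tr}(\mathbf H^\top\mathbf Y\mathbf H\mathbf Y'^\top),$$
where $\mathbf Y,\mathbf Y'$ are $q\times q$ compressions of tensor products of the $\mathbf O_v$. They have spectral norm at most $1$ and do not depend on $\mathbf H$. Thus $Z$ is $2q^{-1/2}$-Lipschitz in each edge matrix for the Frobenius norm.

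We use the following concentration theorem [11, Theorem 5.17]. Suppose that a real function of independent Haar matrices in $SO(q)$, $q\ge3$, is $K$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-cqt^2/K^2)$, where $c>0$ is absolute. Applying this to the real and imaginary parts of $Z$ gives
$$\mathbb P\big(|Z-\mathbb EZ|>\varepsilon\log n\big)\le4\exp(-c_\Gamma\, n^{3/2}\log^2n).\tag{10}$$

*Continuity in the entries of $\mathbf O_v$.* By (9),
$$Z=\frac1N\sum_{i,i'}(\mathbf O_v)_{ii'}\,\langle\mathbf e_i,\mathbf e_{i'}\rangle^{f_v-1}\prod_{e\ni v}\mathbf Y^e_{\varphi_{v,e}(i),\,\varphi_{v,e}(i')},$$
where the $q\times q$ matrices $\mathbf Y^e$ have spectral norm at most $1$ and do not depend on $\mathbf O_v$. If $f_v\ge2$, the absolute values of the coefficients of the $(\mathbf O_v)_{ii'}$ sum to at most $1$. If $f_v=1$, the inner-product factor is absent and $v$ has two incident edges $e,e'$. By Cauchy–Schwarz, the sum is then at most
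$$N^{-1}\kappa^2\|\mathbf Y^e\|\,\|\mathbf Y^{e'}\|\le N^{-1}\kappa^2q=\kappa.$$
So, on matrices of spectral norm at most $1$, the functions $Z$ and $\mathbb EZ$ are $\kappa$-Lipschitz in each $\mathbf O_v$ for the entrywise maximum norm.

*The net.* Let $\delta=n^{-1/4}$. Round the real and imaginary parts of the entries of $\mathbf O_v$ toward zero to multiples of $\delta$. Since $\|\mathbf O_v\|^2\le N$, at most $N/\delta^2$ of the rounded numbers are nonzero. The number of possible outcomes is therefore at most
$$(1+4N^2/\delta)^{N/\delta^2}=\exp\big(O(n^{3/2}\log n)\big).$$
For each outcome, choose one matrix of spectral norm at most $1$ that produces it. These matrices form a $3\delta$-net in the entrywise maximum norm.

By (10) and a union bound, with positive probability $|Z-\mathbb EZ|\le\varepsilon\log n$ for all tuples from the net. Passing to arbitrary tuples adds at most $6|V|\kappa\delta=O(\varepsilon)$. ∎

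Fix such a $\mathcal T$. We allow it to be embedded in modes of larger dimension, and let $\mathbf P$ denote the orthogonal projection of a mode onto $\mathbb R^N$. Lemma 3 then holds for operators on the larger modes, with $\operatorname{tr}(\mathbf P\mathbf O_v)$ in place of $\operatorname{tr}\mathbf O_v$.

**Step 3: Discarding the part outside a staircase**

**Lemma 4.** *Let $\mathbf G=\boldsymbol\Lambda\mathbf Q\mathbf M$ have Frobenius norm $1$, where $\mathbf Q\in\mathbb R^{d\times d}$ is orthogonal and the diagonal entries $\lambda_i$ and $\mu_j$ are nonnegative and non-increasing. Let $\mathbf G'$ retain the entries of $\mathbf G$ with $i+j\ge d+s$ and be zero elsewhere. Then*
$$\|\mathbf G'\|_{\rm op}\le\lceil\log_2(2d)\rceil/\sqrt s.$$

*Proof.* We may assume $s\le d$. Let $i+j\ge d+s$ and $\mu_j>0$. Consider the vectors $\mathbf x$ supported on $[j]$ for which $\mathbf Q\mathbf M\mathbf x$ is supported on $[i]$. They form a space of dimension at least $i+j-d\ge s$, and they satisfy $\|\mathbf G\mathbf x\|\ge\lambda_i\mu_j\|\mathbf x\|$. So $\mathbf G$ has $s$ singular values at least $\lambda_i\mu_j$, which gives $\lambda_i\mu_j\le s^{-1/2}$. This bound is trivial if $\mu_j=0$.

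It follows that a submatrix of $\mathbf G$ indexed by a rectangle $I\times J$ inside the region $i+j\ge d+s$ has spectral norm at most $\lambda_{\min I}\mu_{\min J}\le s^{-1/2}$.

The region is given by $i>d+s-1-j$, an inequality between two integers in $[0,2d-1]$. Partition it according to the highest binary digit at which these integers differ. Within each of the $\lceil\log_2(2d)\rceil$ parts, fixing the common higher digits gives a rectangle, and different rectangles share no row or column. Each part therefore has spectral norm at most $s^{-1/2}$. ∎

Let $\mathcal S$ be $d$-split with $\|\mathcal S\|=1$. For $e=uv$, let $\pi_{u,e}(i)\in[d]$ be the position of $\|\mathcal L_i^e\|$ in non-increasing order, with ties broken arbitrarily. Define $\pi_{v,e}(j)$ from $\|\mathcal R_j^e\|$ in the same way.

Let $\Pi_e$ act on the marked modes of $u$ and $v$ as the orthogonal projection onto
$$\operatorname{span}\{\mathbf x_i^u\otimes\mathbf x_j^v:\ \pi_{u,e}(i)+\pi_{v,e}(j)<d+s\}.$$
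These projections commute. Put $\Pi=\prod_e\Pi_e$.

The $\mathcal L_i^e$ are mutually orthogonal, as are the $\mathcal R_j^e$. We apply Lemma 4 to the matrix $(\|\mathcal L_i^e\|\,\mathbf Q^e_{ij}\,\|\mathcal R_j^e\|)$ with its rows and columns sorted. It shows that the flattening of $\mathcal S-\Pi_e\mathcal S$ across $e$ has spectral norm $O(s^{-1/2}\log n)$.

Enumerate the edges and write
$$\mathcal S-\Pi\mathcal S=\sum_t\Pi_{e_1}\cdots\Pi_{e_{t-1}}(\mathcal S-\Pi_{e_t}\mathcal S).$$
Since $\Gamma$ is a tree, every edge other than $e_t$ lies on one side of $e_t$. Its projection cannot increase the spectral norm of a flattening across $e_t$. We pair the $t$th summand with the flattening of $\mathcal T$ across $e_t$, whose nuclear norm is $\sqrt q$, and obtain
$$|\langle\mathcal T,\mathcal S\rangle|\le\|\Pi\mathcal T\|+O\big(\sqrt{q/s}\,\log n\big)=\|\Pi\mathcal T\|+O(\varepsilon\log n).\tag{11}$$

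**Step 4: Bounding the mass on the staircase**

The Fourier coefficients of the indicator of an interval in $\mathbb Z_{2d+1}$ have absolute sum $O(\log(2d))$. So, with $\zeta$ a primitive $(2d+1)$st root of unity, we can write
$$\mathbf 1[a+b<d+s]=\sum_\xi c_\xi\,\zeta^{\xi a}\zeta^{\xi b}\quad(a,b\in[d]),\qquad\sum_\xi|c_\xi|=O(\log n).$$
Insert this expansion on every edge. It expresses $\Pi$ as a linear combination of operators $\bigotimes_v\mathbf O_v$, with coefficients of absolute sum $O(\log^{|E|}n)$. Each $\mathbf O_v$ has the form $\sum_iz_i\mathbf x_i^v(\mathbf x_i^v)^\top$ with $|z_i|=1$. Lemma 3 now gives
$$\|\Pi\mathcal T\|^2=\langle\mathcal T,\Pi\mathcal T\rangle\le\operatorname{tr}\Big(\Pi\bigotimes_v\frac{\mathbf P}N\Big)+O(\varepsilon\log^{|V|}n),\tag{12}$$
where the trace is over the marked modes.

This trace is a probability. Independently at each vertex $v$, choose the index $i$ with probability $\|\mathbf P\mathbf x_i^v\|^2/N\le1/N$, and give each incident edge $e$ the label $\pi_{v,e}(i)$. With the remaining probability, give all these edges the label $\infty$. The trace is the probability that the two labels on every edge sum to less than $d+s$.

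A vertex may use different orderings on its different edges, but this does not help. Condition on the labels supplied by all vertices other than $v$. The event is then either impossible or requires the label from $v$ on each $e\ni v$ to be at most some positive integer $a_e$. Its conditional probability is at most $\min\{1,\min_ea_e/N\}$. This value is attained if $v$ gives all its edges the same label $U_v$, uniform on $[N]$.

Making this replacement at one vertex after another, we bound the trace by
$$\mathbb P(U_u+U_v<d+s\text{ for all }uv\in E)\le p_\Gamma(n,d)+|V|\frac{n-N}n+|E|\frac sn.$$
The first error term accounts for replacing $[N]$ by $[n]$, and the second for moving the threshold. Both are $O(\varepsilon)$. Together with (11), (12), and Theorem 1, this yields the following result.

**Theorem 3.** *Let $\Gamma$ be a fixed tree with at least two vertices, each of which has a dangling edge and order at least three. For all sufficiently large $n$, there is an orthogonal network $\mathcal T$ on $\Gamma$ with $\|\mathcal T\|=1$, ranks at most $n$, and edge flattenings of rank $\lceil n^{13/16}\rceil$, such that*
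$$\langle\mathcal T,\mathcal S\rangle^2\le\big(p_\Gamma(n,d)+C_\Gamma\, n^{-1/16}\log^{|V|}n\big)\|\mathcal S\|^2$$
*for every $d$ and every $d$-split tensor $\mathcal S$. In particular,*
$$p_\Gamma(n,d)\le\Phi_\Gamma(n,d)\le p_\Gamma(n,d)+C_\Gamma\, n^{-1/16}\log^{|V|}n.$$

### 5.1 Remarks

For trains, our examples can be taken to be *symmetric* orthogonal trains in $\mathbb R^{2n}$, as studied in [1, Section 4]. Pad the edge matrices to size $n\times n$ and scale them to have spectral norm at most $1$. Suppose that one carriage has the orthonormal columns of $\mathbf A\in\mathbb R^{2n\times n}$ as its vectors, and let $\mathbf A_\perp$ complete them to an orthonormal basis. Give the next carriage the columns of
$$\mathbf A\mathbf X+\mathbf A_\perp(\mathbf I-\mathbf X^\top\mathbf X)^{1/2}.$$
These are orthonormal and produce the edge matrix $\mathbf X$. The resulting train differs from the original only by isometric embeddings of the modes, which do not affect our bounds.

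## 6 Long Tensor Trains

The error term in Theorem 3 depends on the length. In this section we find the exponential rate of decay without assuming any relation between $L$ and $n$.

**Problem 4.** *Fix $0<\gamma<2$ and let $d=\lceil\gamma n\rceil$. Find the limit of $\Phi_L(n,d)^{1/L}$ as $n,L\to\infty$.*

### 6.1 The Volume of the Staircase

Put
$$v_L(\gamma)=\operatorname{vol}\{\mathbf x\in[0,1]^L:\ x_t+x_{t+1}\le\gamma\text{ for all }t<L\}.$$
If $\mathbf x$ is a point of this set with positive coordinates, then $i_t=\lceil nx_t\rceil$ satisfies $i_t+i_{t+1}<d+2$. Hence $p_L(n,d)\ge v_L(\gamma)$. For fixed $L$, Riemann sums show that $p_L(n,d)\to v_L(\gamma)$. By Theorems 1 and 3,
$$\Phi_L(n,d)\ge v_L(\gamma)\quad\text{for all }n\text{ and }L,\qquad\lim_{n\to\infty}\Phi_L(n,d)=v_L(\gamma).\tag{13}$$

We next compute $\rho(\gamma)=\lim_{L\to\infty}v_L(\gamma)^{1/L}$.

For $\gamma\le1$ we have $v_L(\gamma)=\gamma^Lv_L(1)$. Replacing $x_t$ by $1-x_t$ for even $t$ turns the constraints for $\gamma=1$ into $x_1\le x_2\ge x_3\le\cdots$. Thus $v_L(1)=E_L/L!$, where $E_L$ is the number of alternating permutations of $[L]$. It is classical that $E_L/L!\sim2(2/\pi)^{L+1}$ [12]. Hence $\rho(\gamma)=2\gamma/\pi$.

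For $1<\gamma<2$, let $\omega$ be the unique positive solution of
$$(2-\gamma)\omega+2\arctan\big((\gamma-1)\omega\big)=\frac\pi2.\tag{14}$$
Define an operator and a function on $[0,1]$ by
$$(Kh)(x)=\int_0^{\min\{1,\gamma-x\}}h(y)\,dy,\qquad f(x)=\cos\Big(\omega\big(\max\{x,\gamma-1\}-\tfrac\gamma2\big)+\tfrac\pi4\Big).$$
Both $f$ and $Kf$ are constant on $[0,\gamma-1]$. On $(\gamma-1,1)$ we have $f'(x)=-\omega f(\gamma-x)=\omega(Kf)'(x)$. Equation (14) gives $f(1)=\omega(\gamma-1)f(\gamma-1)=\omega(Kf)(1)$. Therefore $Kf=f/\omega$.

Since $(2-\gamma)\omega<\pi/2$, the function $f$ lies between two positive constants. The operator $K$ preserves positivity and $v_L(\gamma)=\int_0^1K^{L-1}1$, so $v_L(\gamma)=\Theta(\omega^{-L})$. Hence $\rho(\gamma)=1/\omega$.

In both ranges $\rho(\gamma)<1$, because $v_L(\gamma)\le v_2(\gamma)^{\lfloor L/2\rfloor}$ and $v_2(\gamma)<1$.

### 6.2 Joining Short Trains

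Fix $\ell\ge2$. Let $\mathcal T_0$ be the tensor of Theorem 3 for the train of length $\ell$. Order its $\ell+2$ modes along the train, so that the inner $\ell$ are marked. Let $\eta_n$ be the bound in that theorem, so that $\eta_n\to v_\ell(\gamma)$.

In the train of length $L$, choose $b=\lfloor(L-1)/(\ell+3)\rfloor$ blocks of $\ell+2$ consecutive interior vertices, with at least one vertex between any two blocks. Call the other vertices separators. Let $\mathcal T$ be the tensor product of one copy of $\mathcal T_0$ on each block and of $\mathcal E=\bigotimes_v\mathbf e_1^{\otimes f_v}$ on the separators.

This is a whitened train of norm $1$ with ranks at most $n$. Indeed, the two modes at each end of $\mathcal T_0$ become adjacent vertices joined by an identity matrix. The separators have rank $1$ and all-ones edge matrices.

Let $\mathcal S\in\mathcal O_d$. Grouping its terms by the tuple $\mathbf j$ of indices at the separators, we get
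$$\mathcal S=\sum_{\mathbf j}\beta_{\mathbf j}\,\mathcal B_{\mathbf j}\otimes\mathcal S_{\mathbf j,1}\otimes\cdots\otimes\mathcal S_{\mathbf j,b},$$
where the $\mathcal B_{\mathbf j}$ are orthonormal tensors on the separators. Fixing $\mathbf j$ only rescales the coefficients at the first and last vertex of each block. So every $\mathcal S_{\mathbf j,t}$ is $d$-split for the train of length $\ell$. By Theorem 3, Cauchy–Schwarz, and Bessel's inequality,
$$|\langle\mathcal T,\mathcal S\rangle|\le\eta_n^{b/2}\sum_{\mathbf j}|\langle\mathcal E,\mathcal B_{\mathbf j}\rangle|\,|\beta_{\mathbf j}|\prod_t\|\mathcal S_{\mathbf j,t}\|\le\eta_n^{b/2}\|\mathcal S\|.$$
Thus $\Phi_L(n,d)\le\eta_n^b$, and
$$\limsup_{n,L\to\infty}\Phi_L(n,d)^{1/L}\le v_\ell(\gamma)^{1/(\ell+3)}.$$
Letting $\ell\to\infty$ and comparing with (13) proves our last result.

**Theorem 4.** *Fix $0<\gamma<2$ and let $d=\lceil\gamma n\rceil$. For fixed $L\ge2$, we have $\Phi_L(n,d)\to v_L(\gamma)$ as $n\to\infty$, and in particular $\Phi_L(n,n)\to E_L/L!$. Moreover,*
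$$\Phi_L(n,d)^{1/L}\to\rho(\gamma)<1\qquad\text{as }\min\{n,L\}\to\infty.$$
*Here $\rho(\gamma)=2\gamma/\pi$ for $\gamma\le1$, and $\rho(\gamma)=1/\omega$ for $\gamma>1$, with $\omega$ given by (14).*

Consequently, to guarantee any fixed positive fraction of the squared norm as $n$ and $L$ grow, one needs hidden dimension $(2-o(1))n$. To leading order, this is as large as the dimension $2n-1$ that suffices for exact representation.

## 7 Conclusion and Future Work

We have shown that keeping a staircase of terms is an optimal way, in the worst case, to lower the hidden dimension of an orthogonal tensor train. The optimality is exact for length two and for trees with at least two dangling edges at each vertex (Section 4). It is asymptotic for longer trains (Sections 5 and 6).

The example in Section 5 is random, and we have not tried to optimize its error term.

**Problem 5.** *What is the order of $\Phi_L(n,d)-p_L(n,d)$ for $L\ge3$? Is there an explicit family of asymptotically extremal trains?*

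Theorem 1 holds for diagrams with cycles, but Example 1 shows that product tensors need not attain its bound there.

**Problem 6.** *What is the worst-case fidelity for orthogonal tensor rings?*

Our results concern the worst input, and a given tensor may have a much better approximation than any staircase provides.

**Problem 7.** *How well can $F_d(\mathcal T)$ be approximated in polynomial time for a given train? Does the Procrustes-based algorithm of [1] achieve the guarantee of Corollary 1?*
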